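# Convexity of Half-Quadratic Criteria From a Supremum of Dilations

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of Idier's theorem that Geman and Reynolds's half-quadratic criterion is jointly convex, after a change of auxiliary variables, when the potential $\phi$ is convex and even. The term that couples the two sets of variables is shown to equal $\sup_{k>0}(\phi(kx)-d)/k^2$, a supremum of convex functions. The proof takes one rearrangement and one substitution. It needs no duality theorem, no differentiability, no maximizer, and no concavity of $\phi(\sqrt{\cdot})$. The two companion theorems, on Geman and Yang's construction and on coordinate descent, are also proved directly, under their original hypotheses or weaker ones.**

***Index Terms*—Auxiliary variables, coordinate descent, edge-preserving restoration, half-quadratic criteria, joint convexity.**

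## I. Introduction

HALF-QUADRATIC (HQ) methods replace a nonquadratic restoration criterion $J(\boldsymbol{x})$ by an *augmented* criterion $K(\boldsymbol{x},\boldsymbol{b})$, which is quadratic in the image $\boldsymbol{x}$ and returns $J$ when minimized over the auxiliary variables $\boldsymbol{b}$. The two standard constructions are due to Geman and Reynolds [1] and to Geman and Yang [2]. In the first one, each potential $\phi(x)$ is written as the minimum over $b$ of $bx^2+\psi(b)$. Charbonnier *et al.* [3] studied the algorithm that minimizes the resulting criterion alternately in $\boldsymbol{x}$ and in $\boldsymbol{b}$.

Even for a convex $\phi$, the function $bx^2+\psi(b)$ is not jointly convex. Idier [4] discovered that convexity is recovered by taking $d=\psi(b)$ as the auxiliary variable. His main theorem [4, Th. 2] states that $\psi^{-1}(d)x^2$ is convex on $\mathbb{R}\times[\phi(0),+\infty)$ whenever $\phi$ is convex and even and $\phi(\sqrt{\cdot})$ is concave. His proof first establishes that $\phi$ is $C^1$ away from zero. It then selects a point where the supremum defining $\psi$ is reached, and checks the convexity inequality after rescaling a chord to that point.

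We know of no other published proof. Later analyses of HQ methods mainly address convergence [5]–[7], or convexity in each set of variables separately [8]. In sparse estimation, the usual change of variable is $\eta=1/b$ [9], [10], which is a different one in general. Results on perspective functions [11, Prop. 4.2] would yield the theorem from the concavity of $1/\psi^{-1}$, but that concavity would remain to be proved.

Here, the theorem is read off the identity

$$\psi^{-1}(d)\,x^2=\sup_{k>0}\frac{\phi(kx)-d}{k^2},$$

valid for even $\phi$ and $d\ge\phi(0)$. The idea of rescaling the argument of $\phi$ belongs to Idier, who uses one factor $k$, determined by a maximizer. Our contribution is to solve explicitly for $\psi^{-1}$ and to keep all the factors at once. The regularity lemma, the maximizer and the chord computation then disappear, along with the concavity hypothesis.

Section II fixes the notation. Section III recalls the analogous, known argument for Geman and Yang's construction, where translations play the role of dilations. Section IV contains the new proof, which is complete in Sections IV-A and IV-B, and then turns to coordinate descent. Section V covers interacting auxiliary variables. Theorems 1–3 are numbered as in [4], but no result of that paper is used.

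## II. Framework

Let $J_0$ be a convex quadratic function on $\mathbb{R}^N$, let $\mathcal{C}$ be a set of $M$ cliques, and attach an affine function $u_c(\boldsymbol{x})=\boldsymbol{v}_c^{\mathrm t}\boldsymbol{x}-w_c$ to each $c\in\mathcal{C}$. Given a potential $\phi:\mathbb{R}\to\mathbb{R}$, the criterion

$$J(\boldsymbol{x})=J_0(\boldsymbol{x})+\sum_{c\in\mathcal{C}}\phi(u_c(\boldsymbol{x}))\tag{1}$$

is to be minimized over a product $X$ of $N$ nonempty closed intervals. The two augmented criteria are

$$K_{\rm GR}(\boldsymbol{x},\boldsymbol{b})=J_0(\boldsymbol{x})+\sum_{c\in\mathcal{C}}\left(b_c\,u_c(\boldsymbol{x})^2+\psi(b_c)\right),\tag{2}$$

$$K_{\rm GY}(\boldsymbol{x},\boldsymbol{b})=J_0(\boldsymbol{x})+\sum_{c\in\mathcal{C}}\left(\tfrac12(u_c(\boldsymbol{x})-b_c)^2+\zeta(b_c)\right),\tag{3}$$

where

$$\psi(b)=\sup_{t\in\mathbb{R}}\left(\phi(t)-bt^2\right),\tag{4}$$

$$\zeta(b)=\sup_{t\in\mathbb{R}}\left(\phi(t)-\tfrac12(t-b)^2\right).\tag{5}$$

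Suprema may equal $+\infty$. We set $(+\infty)\cdot0=0$, so that $\psi(+\infty)=\phi(0)$. This convention accommodates potentials such as $|x|$, whose optimal weight $b$ is infinite at $x=0$.

## III. Geman and Yang's Criterion: Translations

Putting $t=b+h$ in (5) gives

$$\zeta(b)=\sup_{h\in\mathbb{R}}\left(\phi(b+h)-\tfrac12h^2\right).\tag{6}$$

This expression is classical: it is the *deconvolution* of $\phi$ by a quadratic function (see Hiriart-Urruty and Plazanet [12]). It yields the following statement, which contains [4, Th. 1].

*Theorem 1:* If $\phi$ is convex, then $\zeta$ and $K_{\rm GY}$ are convex. If $\phi$ is strictly convex and $\limsup_{|t|\to\infty}\phi(t)/t^2<1/2$, then $\zeta$ is strictly convex.

*Proof:* See Appendix I. □

## IV. Geman and Reynolds's Criterion: Dilations

### A. The Change of Variable in Explicit Form

Let $\phi$ be even, and let $d\in I_\phi=[\phi(0),+\infty)$. For real $b$, the inequality $\psi(b)\le d$ means that $\phi(t)-bt^2\le d$ for all $t$. This holds automatically at $t=0$, and negative values of $t$ are redundant. Solving for $b$, we get

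$$\psi(b)\le d\iff b\ge\beta(d),\qquad\text{where}\quad\beta(d)=\sup_{t>0}\frac{\phi(t)-d}{t^2}.\tag{7}$$

Thus $\beta(d)$ is the first point at which the nonincreasing function $\psi$ comes down to the level $d$.

In [4], $\psi^{-1}(d)$ denotes the unique solution of $\psi(b)=d$ in an interval $(0,b_\infty]$. Such a unique solution must be $\beta(d)$: it is at least $\beta(d)$ by (7), and if it were larger, $\psi$ would equal $d$ everywhere between the two points. We therefore write

$$\psi^{-1}=\beta,$$

which agrees with the notation of [4] and extends it to every even $\phi$.

### B. Joint Convexity When $\phi$ is Convex

*Theorem 2:* Let $\phi:\mathbb{R}\to\mathbb{R}$ be even. Then

$$\psi^{-1}(d)\,x^2=\sup_{k>0}\frac{\phi(kx)-d}{k^2}\qquad\text{for all }(x,d)\in\mathbb{R}\times I_\phi.\tag{8}$$

If $\phi$ is also convex, then $\psi^{-1}(d)x^2$ is a jointly convex function on $\mathbb{R}\times I_\phi$.

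*Proof:* For $x\ne0$, put $t=k|x|$ in the supremum of (7) and multiply by $x^2$. For $x=0$, both sides of (8) vanish, since $(\phi(0)-d)/k^2$ is nonpositive and tends to zero as $k\to\infty$. If $\phi$ is convex, each function $(\phi(kx)-d)/k^2$ is convex in $(x,d)$, hence so is their supremum. □

*Remark 1:* Theorem 2 contains [4, Th. 2], including the boundary $d=\phi(0)$ and the case $b_\infty=+\infty$. The further hypothesis made there, that $\phi(\sqrt{\cdot})$ be concave, is needed to recover $J$ from $K_{\rm GR}$, but it plays no part in convexity. For convex $\phi$, (8) also shows that $\psi^{-1}(d)x^2$ is lower semicontinuous, being a supremum of continuous functions.

*Remark 2:* For $\phi(x)=|x|$, $d>0$ and $s=1/k$, (8) becomes $x^2/(4d)=\sup_{s>0}(s|x|-s^2d)$. This is a familiar proof that the quadratic-over-linear function is convex. Identity (8) extends that proof to all even convex potentials.

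*Corollary 1:* If $\phi$ is even and convex, then the criterion

$$\mathcal{K}(\boldsymbol{x},\boldsymbol{d})=J_0(\boldsymbol{x})+\sum_{c\in\mathcal{C}}\psi^{-1}(d_c)\,u_c(\boldsymbol{x})^2+\sum_{c\in\mathcal{C}}d_c\tag{9}$$

is convex on $\mathbb{R}^N\times I_\phi^M$.

*Proof:* Each term of the first sum is the function of Theorem 2 composed with an affine map, and the remaining terms are convex. □

### C. Limit Points of Coordinate Descent

The algorithmic use of $K_{\rm GR}$ calls for the usual edge-preserving conditions

$$\phi\text{ is even, convex and nonconstant, and }\lim_{t\to\infty}\phi(t)/t^2=0,\tag{10}$$

$$\phi(\sqrt{\cdot})\text{ is concave on }\mathbb{R}_+.\tag{11}$$

Set $b_\infty=\beta(\phi(0))$. Under (11), this is the right derivative of $\phi(\sqrt{\cdot})$ at zero, as in [4]. The next lemma is standard (see [1], [3], [4]) and was not needed above. It confirms that, under (10), $\mathcal{K}$ is exactly $K_{\rm GR}$ written in the variables $d_c=\psi(b_c)$.

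*Lemma 1:* Under (10), $\psi$ is a decreasing bijection from $(0,b_\infty]$ onto $I_\phi$, with inverse $\beta$.

*Proof:* See Appendix II. □

Now split the variables into blocks, each made only of pixels or only of auxiliary variables. *Coordinate descent* starts in $Y=X\times(0,b_\infty]^M$, visits the blocks cyclically, and minimizes $K_{\rm GR}$ exactly over the current block while staying in $Y$.

*Theorem 3:* Assume (10), (11) and $b_\infty<+\infty$. Assume also that $K_{\rm GR}$ is strictly convex in each block of pixels, the other variables being fixed in $Y$. Then every limit point $(\bar{\boldsymbol{x}},\bar{\boldsymbol{b}})$ of coordinate descent minimizes $K_{\rm GR}$ over $Y$, and $\bar{\boldsymbol{x}}$ minimizes $J$ over $X$.

*Proof:* See Appendix III. □

The condition on blocks holds for single pixels if, for each $n$, some $\boldsymbol{v}_c$ has a nonzero $n$th entry, as assumed in [4, Th. 3]. It holds for arbitrary blocks if $J_0$ is strictly convex. Strict concavity in (11) is not required, so Huber's function is covered, as it is in the two-block result [7, Th. 3.4].

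*Remark 3:* In [4], Theorem 3 is derived from a result on $C^1$ convex functions, applied to $\mathcal{K}$. However, $\mathcal{K}$ need not be $C^1$ up to the boundary. For $\phi(x)=\sqrt{1+x^2}$, the function $\psi^{-1}(d)=(d-\sqrt{d^2-1})/2$ has an infinite slope at $d=1$. Appendix III avoids this difficulty by never differentiating in the auxiliary variables. Its ingredients are known: the limit point argument of Bertsekas [13, Prop. 2.7.1], and the view of $K_{\rm GR}(\cdot,\boldsymbol{b})$ as a quadratic majorant of $J$ (see, for instance, [6]).

## V. Interacting Auxiliary Variables

Idier [4, Sect. V] also proposed to couple the auxiliary variables, by replacing the last sum of (9) with a convex function $\Upsilon:I_\phi^M\to\mathbb{R}$. For even $\phi$, (8) turns the resulting energy into

$$\sup_{\boldsymbol{k}\in(0,\infty)^M}\left(J_0(\boldsymbol{x})+\Upsilon(\boldsymbol{d})+\sum_{c\in\mathcal{C}}\frac{\phi(k_cu_c(\boldsymbol{x}))-d_c}{k_c^2}\right).$$

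When $\phi$ is convex, this is again a supremum of convex functions of $(\boldsymbol{x},\boldsymbol{d})$, so the interacting models are convex too.

## VI. Conclusion

The two HQ constructions inherit convexity from $\phi$ for the same reason. Geman and Yang's function $\zeta$ is a supremum over the translations of $\phi$. For even $\phi$, the term $\psi^{-1}(d)x^2$ of Geman and Reynolds's construction is a supremum over its dilations. The second fact follows from the definition of $\psi$ alone, and it proves Idier's theorem with one hypothesis fewer.

## Appendix I

## Proof of Theorem 1

By (6), $\zeta$ is a supremum of convex functions. It is therefore convex, and so is every term of (3).

Under the additional hypotheses, the continuous function of $h$ in (6) tends to $-\infty$ as $|h|\to\infty$, so the supremum is finite and attained. Let $b=\theta b_1+(1-\theta)b_2$, with $b_1\neq b_2$ and $0<\theta<1$, and let $h$ be a maximizer for $b$. Then

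$$\zeta(b)<\theta\phi(b_1+h)+(1-\theta)\phi(b_2+h)-\tfrac12h^2\le\theta\zeta(b_1)+(1-\theta)\zeta(b_2).$$

## Appendix II

## Proof of Lemma 1

Being convex, even and nonconstant, $\phi$ is continuous and tends to $+\infty$ at infinity. In particular, $b_\infty>0$. Let $0<b<\infty$ and $d>\phi(0)$.

The supremum defining $\psi(b)$ is attained, since $\phi(t)-bt^2\to-\infty$ as $|t|\to\infty$. The supremum defining $\beta(d)$ is positive and attained, since $(\phi(t)-d)/t^2$ tends to $-\infty$ at zero, tends to zero at infinity, and takes positive values. Consequently, the equalities $\psi(b)=d$ and $\beta(d)=b$ express the same property: the parabola $bt^2+d$ lies above $\phi$ and touches it at some $t>0$.

By (7), $\psi(b)>\phi(0)$ if and only if $b<b_\infty$. Hence $\psi$ and $\beta$ are mutually inverse bijections between $(0,b_\infty)$ and $(\phi(0),\infty)$. Finally, $\psi\ge\phi(0)$, so $\psi(b_\infty)=\phi(0)$ by (7), or by convention if $b_\infty=+\infty$. Monotonicity is clear from (4).

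## Appendix III

## Proof of Theorem 3

We use the following observation twice. If $f$ is a finite convex function, $q\ge f$ is differentiable, and $q(a)=f(a)$, then

$$f(a+h)\ge f(a)+\nabla q(a)^{\mathrm t}h\qquad\text{for all }h.\tag{12}$$

Indeed, for $s>0$,

$$f(a+h)-f(a)\ge\frac{f(a)-f(a-sh)}{s}\ge\frac{q(a)-q(a-sh)}{s},$$

and it suffices to let $s\to0$.

*Step 1: For each real $u$, the function $bu^2+\psi(b)$ has a unique minimizer in $(0,b_\infty]$, and its minimum is $\phi(u)$.*

For $u=0$, this follows from Lemma 1. Let $u\ne0$. By (4), the function is at least $\phi(u)$. By (11), $\phi(\sqrt{\cdot})$ has a supporting line at $u^2$, whose slope $b$ satisfies

$$\phi(t)\le\phi(u)+b(t^2-u^2)\qquad\text{for all }t.$$

This inequality is equivalent to $bu^2+\psi(b)=\phi(u)$. It forces $b>0$, because $\phi$ is unbounded above, and $b\le b_\infty$, by taking $t=0$. If $b'$ is also a minimizer, then (12) gives

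$$2buh\le\phi(u+h)-\phi(u)\le b'(2uh+h^2)\qquad\text{for all }h,$$

whence $b=b'$.

*Step 2: Every limit point is optimal in each block.*

Write $K=K_{\rm GR}$. The function $\psi$ is convex by (4) and finite on $(0,\infty)$, hence continuous there. Thus $K$ is continuous on $Y$ and convex in each block. It has at most one minimizer in each block, by Step 1 and by the hypothesis on pixels.

Let $\boldsymbol{y}^i=(\boldsymbol{x}^i,\boldsymbol{b}^i)$ be the iterate after $i$ block updates, and suppose that $\boldsymbol{y}^{i_j}\to\bar{\boldsymbol{y}}=(\bar{\boldsymbol{x}},\bar{\boldsymbol{b}})$. The values $K(\boldsymbol{y}^i)$ are nonincreasing, and they are at least $J_0(\boldsymbol{x}^i)+\sum_c\psi(b_c^i)$. Since $\psi\ge\phi(0)$, and $\psi(b)\to+\infty$ as $b\to0$ by Lemma 1, every $\bar b_c$ is positive. Hence $\bar{\boldsymbol{y}}\in Y$, and $K(\boldsymbol{y}^i)$ decreases to $K(\bar{\boldsymbol{y}})$.

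After extraction, we may assume that all the steps from $\boldsymbol{y}^{i_j}$ to $\boldsymbol{y}^{i_j+1}$ update the same block $l$. Let $\boldsymbol{y}[\xi]$ denote $\boldsymbol{y}$ with that block set to an admissible value $\xi$. Then

$$K(\bar{\boldsymbol{y}})\le K(\boldsymbol{y}^{i_j+1})\le K(\boldsymbol{y}^{i_j}[\xi])\longrightarrow K(\bar{\boldsymbol{y}}[\xi]),$$

so $\bar{\boldsymbol{y}}$ is optimal in block $l$.

Moreover, $\boldsymbol{y}^{i_j+1}\to\bar{\boldsymbol{y}}$. Otherwise, infinitely many of these steps would be longer than some $\varepsilon>0$, which we take smaller than every $\bar b_c$. On each such step, the point $\boldsymbol{z}^j$ at distance $\varepsilon$ from $\boldsymbol{y}^{i_j}$ satisfies $K(\boldsymbol{z}^j)\le K(\boldsymbol{y}^{i_j})$, by convexity in the block. A limit point $\boldsymbol{z}$ of the bounded sequence $(\boldsymbol{z}^j)$ then lies in $Y$ at distance $\varepsilon$ from $\bar{\boldsymbol{y}}$, differs from it only in block $l$, and satisfies $K(\boldsymbol{z})\le K(\bar{\boldsymbol{y}})$. This contradicts the uniqueness of the minimizer in that block.

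The argument can therefore be repeated with $i_j+1$ in place of $i_j$, and so on through a full cycle of blocks.

*Step 3: Every limit point is a global minimizer.*

The quadratic function $q=K(\cdot,\bar{\boldsymbol{b}})$ lies above the convex function $J$. By Step 1 and optimality in the auxiliary blocks, $q(\bar{\boldsymbol{x}})=J(\bar{\boldsymbol{x}})$. Since $X$ is a product, the first-order conditions of the pixel blocks add up to $\nabla q(\bar{\boldsymbol{x}})^{\mathrm t}(\boldsymbol{x}-\bar{\boldsymbol{x}})\ge0$ for all $\boldsymbol{x}\in X$. By (12),

$$K(\boldsymbol{x},\boldsymbol{b})\ge J(\boldsymbol{x})\ge J(\bar{\boldsymbol{x}})=K(\bar{\boldsymbol{x}},\bar{\boldsymbol{b}})\qquad\text{for all }(\boldsymbol{x},\boldsymbol{b})\in Y,$$

which proves both assertions.

## References

[1] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 14, pp. 367–383, 1992.

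[2] D. Geman and C. Yang, "Nonlinear image recovery with half-quadratic regularization," *IEEE Trans. Image Processing*, vol. 4, pp. 932–946, 1995.

[3] P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud, "Deterministic edge-preserving regularization in computed imaging," *IEEE Trans. Image Processing*, vol. 6, pp. 298–311, 1997.

[4] J. Idier, "Convex half-quadratic criteria and interacting auxiliary variables for image restoration," *IEEE Trans. Image Processing*, vol. 10, pp. 1001–1009, 2001.

[5] M. Nikolova and M. K. Ng, "Analysis of half-quadratic minimization methods for signal and image recovery," *SIAM J. Sci. Comput.*, vol. 27, pp. 937–966, 2005.

[6] M. Allain, J. Idier, and Y. Goussard, "On global and local convergence of half-quadratic algorithms," *IEEE Trans. Image Processing*, vol. 15, pp. 1130–1142, 2006.

[7] R. Bergmann, R. H. Chan, R. Hielscher, J. Persch, and G. Steidl, "Restoration of manifold-valued images by half-quadratic minimization," arXiv:1505.07029, 2015.

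[8] V. Latorre, "On implicit concave structures in half-quadratic methods for signal reconstruction," arXiv:2510.05690, 2025.

[9] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski, "Optimization with sparsity-inducing penalties," arXiv:1108.0775, 2011.

[10] C. Poon and G. Peyré, "Smooth bilevel programming for sparse regularization," arXiv:2106.01429, 2021.

[11] L. M. Briceño-Arias, P. L. Combettes, and F. J. Silva, "Perspective functions with nonlinear scaling," arXiv:2210.16937, 2022.

[12] J.-B. Hiriart-Urruty and Ph. Plazanet, "Moreau's decomposition theorem revisited," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 6, pp. 325–338, 1989.

[13] D. P. Bertsekas, *Nonlinear Programming*. Belmont, MA: Athena Scientific, 1995.
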